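# Memory and Capacity of Long Edge Compositions: Optimal Compressions of the Tensor Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the least dimension in which a bind-and-sum embedding can compose $n$ graphs of $k$ edges by a multilinear operation. For layered graphs of connectivity one, constant mean squared error and $n\gg\log k$, the answer is $k^2n/\log k$ within a factor of $4+o(1)$. It is attained by keeping only the entries of the tensor product that lie on a de Bruijn graph. The full tensor product needs $k^2n^2/\log^2k$, whatever codes and multilinear read-out are used. For arbitrary weighted graphs on one vertex set, computing a $k\times k$ block of the composition exactly with probability $1-\delta$ takes dimension $\Theta(nk^3/\delta)$, against $\Theta(n^2k^4/\delta^2)$ for the full tensor product.

## 1 Intro

Qiu [1, 2] compared two ways of storing a graph as a sum of bound vertex codes. For codes of dimension $d$ and a multilinear operation of order $n$, a count of noise terms gives a capacity of $d^{1/n}$ edges for the Hadamard product and $d^{(n+1)/n}$ edges for Smolensky's tensor product [3]. The ratio of capacity to memory is $d^{-(n-1)/n}$ in both cases, and this is offered as evidence that compressing the tensor product does not pay. The comparison covers two schemes and treats $n$ as a constant.

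In this paper we optimize over all schemes, with constants that do not depend on $n$. The optimum is a compression of the tensor product, and it can beat the full tensor product by an unbounded factor. There are two results.

1. **Error norms (Theorem 5.6).** Composing $n$ layered graphs with $k$ edges and connectivity one, with mean squared error $\epsilon$, takes dimension
$$\Theta\left(\frac{k^2}{(1+k\epsilon)^{1/\lceil n/2\rceil}-1}\right).$$
For fixed $\epsilon$ and $n\ge\log k$, this saves a factor of order $n/\log k$ over the tensor product.
2. **Statistical error (Theorem 6.4).** Suppose the graphs are arbitrary, and at most $r$ vertices are reachable from the queried sources at each step. Exact answers with probability $1-\delta$ take dimension $\Theta(nrk^2/\delta)$. The tensor product needs $\Theta((nrk/\delta)^2)$.

The capacity of single bindings and sums is studied in [4, 5]. The closest work on composition comes from sketching. The Hadamard estimator is essentially the multi-join sketch of Dobra et al. [6]. Products of two-sided sketches, which correspond to the tensor scheme, are used for Schatten norms in [7, 8]. Heddes et al. [9] sketch general tensor networks, with error measured against the product of the Frobenius norms, which here can be $k^{n/2}$. Kallaugher, Kapralov and Price [10] prove sketching lower bounds for counting a fixed subgraph. Hashing the vertices of a graph is the basis of the summary in [11], and [12] stores the hashed graph compactly in a nonlinear structure. Pagh [13] compresses outer products by hashing. To our knowledge, none of these determines the optimal dependence on the order.

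Several of our tools are borrowed. The mask is the generalized de Bruijn graph of Imase and Itoh [14]. Counting the meetings of two walks is the usual second moment calculation for directed polymers [15], and it resembles the error analysis of convolutional codes [16]. The first lower bound uses the trace–rank inequality, as in [17].

## 2 Notation and Terminology

Vertices come from a countably infinite set $V$, so the memory may not depend on the number of vertex names. A graph is a finite set of directed edges with real weights, and we identify it with its adjacency matrix $A$. As in [1], the edge $(u,v)$ has *domain* $u$ and *codomain* $v$. A graph has *connectivity one* if no two edges share a domain and no two share a codomain.

We write $\odot$ for the entrywise product, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\mathbf 1_a$ for a standard basis vector. Logarithms are natural. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a parameter is declared fixed.

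## 3 Binding Comparison Overview

A *scheme* of dimension $D$ and order $n$ consists of an edge embedding $\psi:V\times V\to\mathbb R^D$ and, for each $s,t\in V$, an $n$-linear form $T_{s,t}$ on $\mathbb R^D$. These are jointly random and independent of the graphs. The graph $A_i$ is stored as
$$G_i=\sum_{u,v}A_i[u,v]\,\psi(u,v),$$
and $T_{s,t}(G_1,\dots,G_n)$ estimates $(A_1\cdots A_n)[s,t]$.

This covers every multilinear composition followed by a linear edge query. The forms may use the whole codebook, and $\psi$ need not come from vertex codes. If $\psi(u,v)$ is a bilinear function of codes of $u$ and $v$, we call it a *bilinear binding*. If it is their whole outer product, we call it a *full tensor product*.

Following [1], we measure both the size of the error and the probability of an error.

**Error norms.** Fix disjoint infinite *layers* $V_0,\dots,V_n\subset V$. A *chain* is a list $A_1,\dots,A_n$ in which the edges of $A_i$ go from $V_{i-1}$ to $V_i$. It is a *$k$-chain* if each $A_i$ has at most $k$ edges, connectivity one, and weights in $[-1,1]$. A scheme *has error $\epsilon$ at load $k$* if
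$$E\big(T_{s,t}(G_1,\dots,G_n)-(A_1\cdots A_n)[s,t]\big)^2\le\epsilon$$
for every $k$-chain and all $s\in V_0$, $t\in V_n$. The nuisance edges in the test graphs of [1] are isolated. Here they may form paths of their own, which matters when $n$ is large.

**Statistical error.** An *instance* consists of graphs $A_1,\dots,A_n$ with at most $k$ edges each, a set $S$ of sources, and a set $Q$ of at most $k$ candidates. The graphs may have any connectivity and any weights, and they may share vertices or be equal. Let $R_0=S$, and let $R_i$ be the set of codomains of the edges of $A_i$ whose domain is in $R_{i-1}$. The *width* of the instance is $\max_i|R_i|$.

A scheme is *$(k,r,\delta)$-exact* if, for every instance of width at most $r$, with probability at least $1-\delta$ all the estimates with $(s,t)\in S\times Q$ are exactly right. A vertex query on graphs of connectivity one has width $1$. Every instance with $|S|\le k$ has width at most $k$.

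## 4 Compressed Tensor Embedding Overview

### 4.1 Masked Tensor Product

Let $\pi=(\pi_0,\dots,\pi_n)$ be a Markov chain in which $\pi_i$ takes $d_i$ values and $\pi_0$ is uniform. Call its transition matrices $P_1,\dots,P_n$ the *masks*. Give each $v\in V_i$ an independent Rademacher code $x_v\in\{\pm1\}^{d_i}$. For $u\in V_{i-1}$ and $v\in V_i$, set
$$\psi(u,v)=P_i\odot x_ux_v^T,\qquad T_{s,t}(G_1,\dots,G_n)=\frac1{d_0}\,x_s^TG_1\cdots G_nx_t .$$
Only the entries in the support of $P_i$ are stored, so $D$ is the largest support size. The identity mask gives the Hadamard/Rademacher scheme. A constant mask gives the full tensor product.

For integers $d\ge1$ and $\Delta\ge2$, the *de Bruijn mask* is the transition matrix of the walk
$$a\mapsto \Delta a+j \pmod d,\qquad j\text{ uniform in }\{0,\dots,\Delta-1\},$$
used at every step. It has $D\le d\Delta$, and a query takes $O(nd\Delta)$ arithmetic operations.

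### 4.2 Hashed Tensor Product

Let $h:V\to\{1,\dots,d\}$ and $g:\{1,\dots,d\}^2\to\{1,\dots,D\}$ have independent uniform values. For an edge $e=(u,v)$, write $h(e)=(h(u),h(v))$ and set $\psi(e)=\mathbf 1_{g(h(e))}$. This is a linear compression of $\mathbf 1_{h(u)}\otimes\mathbf 1_{h(v)}$.

To compose, unpack each $G\in\mathbb R^D$ into the $d\times d$ matrix $\tilde G[a,b]=G[g(a,b)]$, and put
$$T_{s,t}(G_1,\dots,G_n)=(\tilde G_1\cdots\tilde G_n)[h(s),h(t)].$$

## 5 Edge Composition: Error Norms

### 5.1 Masked Tensor Product and Rademacher Codes

The error of a mask is governed by how often two independent copies $\pi,\pi'$ of its Markov chain meet. Let $J=|\{i:\pi_i=\pi_i'\}|$. For an integer $k\ge1$, write $K=k+1$.

**Lemma 5.1.** *Suppose a chain has $\|A_i\|\le1$ and $\|A_i\|_F^2\le k$ for all $i$, as every $k$-chain does. Then the masked estimate is unbiased, and its variance is at most*
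$$\frac2K\Big(E(1+K)^J-1\Big).$$

*Proof.* Restrict each layer to the finitely many vertices involved. Let $\xi_{i,a}=(x_v[a])_{v\in V_i}$. These are independent Rademacher vectors, and $G_i[a,b]=P_i[a,b]\,\xi_{i-1,a}^TA_i\xi_{i,b}$. The estimate is therefore the average over $\pi$ of
$$T_\pi=\mathbf 1_s^TX_0A_1X_1\cdots A_nX_n\mathbf 1_t,\qquad X_i=\xi_{i,\pi_i}\xi_{i,\pi_i}^T.$$
The $X_i$ are independent with mean $I$, so the estimate is unbiased.

Fix $\pi$ and $\pi'$. Then $E[T_\pi T_{\pi'}]$ is the $(t,t)$ entry of a matrix $Y$ computed as follows. Start from $Y=\mathbf 1_s\mathbf 1_s^T$. For $i=0,\dots,n$, apply $Y\mapsto E[X_iYX_i']$ and then, if $i<n$, apply $Y\mapsto A_{i+1}^TYA_{i+1}$.

The first map is the identity if $\pi_i\ne\pi_i'$. At a meeting, it sends $Y\succeq0$ to the positive semidefinite matrix
$$E[\xi\xi^TY\xi\xi^T]=2Y+(\operatorname{tr}Y)I-2\operatorname{diag}Y\ \preceq\ 2Y+(\operatorname{tr}Y)I.\tag{1}$$

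Put $\beta_j=\frac2K((1+K)^j-1)$. We claim that at the start of step $i$, after $j$ meetings,
$$0\preceq Y\preceq yy^T+\beta_jI,\qquad \operatorname{tr}Y\le(1+K)^j,$$
where $y^T=\mathbf 1_s^TA_1\cdots A_i$ has norm at most $1$.

The claim holds initially, and a step without a meeting preserves it because $\|A_{i+1}\|\le1$. At a meeting, (1) is at most
$$yy^T+\big(1+2\beta_j+(1+K)^j\big)I\preceq yy^T+\beta_{j+1}I,$$
where we used $K\ge2$. Conjugating by $A_{i+1}$ preserves this bound with the updated $y$. By (1), the resulting trace is at most $(2+k)\operatorname{tr}Y=(1+K)\operatorname{tr}Y$. This proves the claim.

The same semidefinite bound holds after step $n$, so $E[T_\pi T_{\pi'}]\le(A_1\cdots A_n)[s,t]^2+\beta_J$. Average over $\pi$ and $\pi'$. ∎

A good mask thus has two jobs. It must make meetings rare, which requires many states. It must also separate two walks soon after they meet, which requires only about $k$ transitions per state. The full tensor product pays for $d$ transitions per state.

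**Theorem 5.2 (de Bruijn Signal-to-Noise).** *Take the de Bruijn mask with $\Delta=2K+1$, so that $D\le(2K+1)d$. For every chain as in Lemma 5.1, the mean squared error is at most*
$$\frac2K\left(\Big(1+\frac{2K}d\Big)^{n+1}-1\right).$$

*Proof.* If $a$ is uniform in $\{0,\dots,d-1\}$, then $\Delta a+j$ is uniform in $\{0,\dots,d\Delta-1\}$. Hence every $\pi_i$ is uniform. Given $\pi_i$, the state $\pi_{i+\tau}$ is the residue of a uniform element of an interval of $\Delta^\tau$ integers. It takes any one value with probability at most $1/d+\Delta^{-\tau}$.

Expand
$$E(1+K)^J=\sum_{B\subseteq\{0,\dots,n\}}K^{|B|}\,P(\pi_i=\pi_i'\text{ for all }i\in B).$$
Suppose $B$ is nonempty with successive gaps $\tau_1,\tau_2,\dots$. Conditioning on $\pi'$ and using the Markov property bounds its term by
$$\frac Kd\prod_l\Big(\frac Kd+K\Delta^{-\tau_l}\Big).$$

Multiply this out. In each resulting term, call an element of $B$ a *leader* if it receives the factor $K/d$. The term is determined by its set of leaders and the list of gaps of the non-leaders following each leader. The total weight of all possible lists after one leader is at most
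$$\sum_{j\ge0}\Big(K\sum_{\tau\ge1}\Delta^{-\tau}\Big)^j=\sum_{j\ge0}2^{-j}=2.$$
Summing over the sets of leaders gives
$$E(1+K)^J\le(1+2K/d)^{n+1}.\tag{2}$$
Now apply Lemma 5.1. ∎

### 5.2 Arbitrary Bindings and Codes

A *configuration* is a list of pairs $(p_i,q_i)\in V_i^2$ for $0\le i\le n$. Its value under a scheme is
$$f=T_{p_0,q_n}\big(\psi(q_0,p_1),\dots,\psi(q_{n-1},p_n)\big).$$
It is *broken at $i$* if $p_i\ne q_i$. Ideally $f$ is $1$ on unbroken configurations and $0$ on the rest.

For $B\subseteq\{0,\dots,n\}$, we arrange values of $f$ in a *$B$-matrix*. Fix the randomness of the scheme, and fix $p_i=q_i$ for each $i\notin B$. For each $i\in B$, assign one of $p_i,q_i$ to the row index and the other to the column index. The diagonal entries are then the values of unbroken configurations.

**Lemma 5.3.** *Suppose a scheme has error $\epsilon\le1/4$ at load $k\ge2$. Let $\mathcal B$ be a family of subsets of $\{0,\dots,n\}$. Suppose that each $B\in\mathcal B$ has an assignment for which all $B$-matrices have rank at most $\rho_B$. Then*
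$$\sum_{B\in\mathcal B}\frac{(k-1)^{|B|}}{\rho_B}\le1+4k\epsilon .$$

*Proof.* Restrict each layer to $N\ge k$ vertices, and write $\kappa=k-1$. All means below include the randomness of the scheme. Let $\mu$ be the mean of $f$ over unbroken configurations. Chains consisting of one path show that $\mu\ge1-\sqrt\epsilon\ge1/2$. Let $\mathcal E_B$ be the mean of $f^2$ over configurations broken exactly on $B$.

Choose distinct vertices $z_{i,1},\dots,z_{i,k}$ uniformly in each layer, independently across layers. Let $A_i$ consist of the edges $(z_{i-1,a},z_{i,a})$, with independent uniform signs $\eta_{i,a}$ as weights. The error on the query $(z_{0,a_0},z_{n,a_{n+1}})$ is
$$\sum_{a_1,\dots,a_n}\eta_{1,a_1}\cdots\eta_{n,a_n}\big(f-1_{\{a_0=\dots=a_{n+1}\}}\big),$$
where $f$ is evaluated at $p_i=z_{i,a_i}$ and $q_i=z_{i,a_{i+1}}$.

The sign monomials are orthonormal. Exactly $k\kappa^{|B|}$ sequences $(a_0,\dots,a_{n+1})$ have break set $B$. Summing the mean squared errors of the $k^2$ queries and dividing by $k$ gives
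$$\sum_B\kappa^{|B|}\mathcal E_B\le k\epsilon+2\mu-1\le k\epsilon+\mu^2.\tag{3}$$

Let $\mathcal E_B'$ be the mean of $f^2$ when $p_i,q_i$ are independent and uniform for $i\in B$, and equal and uniform otherwise. Then $\mathcal E'_B\le\sum_{B'\subseteq B}N^{-|B\setminus B'|}\mathcal E_{B'}$. Hence
$$\sum_B\kappa^{|B|}\mathcal E'_B\le(1+\kappa/N)^{n+1}(k\epsilon+\mu^2).\tag{4}$$

Every square matrix $F$ satisfies $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\|F\|_F^2$. So the mean square entry of a $B$-matrix is at least the square of its mean diagonal entry divided by $\rho_B$. By Jensen's inequality, $\mathcal E'_B\ge\mu^2/\rho_B$ for $B\in\mathcal B$. Insert this in (4), divide by $\mu^2\ge1/4$, and let $N\to\infty$. ∎

**Theorem 5.4 (Lower Bounds).** *Suppose a scheme of dimension $D$ has error $\epsilon\le1/4$ at load $k\ge2$. Put $m=\lceil n/2\rceil$ and $\lambda=(k-1)^2/D$, and let $\gamma>1$ solve $\gamma^2-\gamma=\lambda$. Then:*

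1. *Both $(1+\lambda)^m$ and $\gamma^n$ are at most $1+4k\epsilon$.*
2. *For a bilinear binding with codes of dimension $d_i$ on $V_i$, we have $\prod_{i=0}^n\big(1+\frac{k-1}{d_i}\big)\le1+4k\epsilon$.*
3. *For a full tensor product, square or rectangular, we have $(1+\sqrt\lambda)^{n}\le1+4k\epsilon$.*
4. *For the Hadamard/Rademacher scheme, we have $D\ge(k^{n+1}-1)/(k\epsilon)$.*

*Proof.* (1) Let $H\subseteq\{1,\dots,n\}$ contain no two consecutive integers, and put $B=\bigcup_{i\in H}\{i-1,i\}$. Distinct sets $H$ give distinct sets $B$. Assign the edges $(q_{i-1},p_i)$, $i\in H$, to the column index. Each row is a linear function of $\bigotimes_{i\in H}\psi(q_{i-1},p_i)$, so we may take $\rho_B=D^{|H|}$. Lemma 5.3 gives
$$Z_n:=\sum_H\lambda^{|H|}\le1+4k\epsilon.$$
The sets of odd integers contribute $(1+\lambda)^m$. Moreover $Z_n=Z_{n-1}+\lambda Z_{n-2}$, with $Z_0=1$ and $Z_1=1+\lambda\ge\gamma$. Hence $Z_n\ge\gamma^n$.

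(2) Take any $B$. For each $i\in B$, assign to the column index one of $p_i,q_i$ that is an endpoint of an edge. The value $f$ is multilinear in the codes of these endpoints, so we may take $\rho_B=\prod_{i\in B}d_i$. Apply Lemma 5.3 to the family of all $B$.

(3) Here $d_{i-1}d_i\le D$. By Cauchy–Schwarz, two consecutive factors in (2) have product at least $(1+\sqrt\lambda)^2$. There are $m\ge n/2$ disjoint consecutive pairs.

(4) Here $f=1$ on unbroken configurations. On any other configuration, $f$ is an average of $D$ independent signs. Thus $\mu=\mathcal E_\emptyset=1$ and $\mathcal E_B=1/D$ for $B\ne\emptyset$. Substitute in inequality (3). ∎

Negative weights are not needed for the general lower bound.

**Corollary 5.5.** *Let $k\ge4$ and $\epsilon\le1/16$, and suppose the error bound is known only for unweighted $k$-chains. Then Theorem 5.4(1) holds with $\lfloor k/2\rfloor$ and $4\epsilon$ in place of $k$ and $\epsilon$.*

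*Proof.* We use the standard double cover of a signed graph. Split each layer into pairs $v^+,v^-$. Replace an edge $(u,v)$ of sign $\eta$ by the unweighted edges $(u^+,v^{\eta})$ and $(u^-,v^{-\eta})$. Their combined embedding has the form $\psi_0(u,v)+\eta\,\psi_1(u,v)$.

If a path with signs $\eta_1,\dots,\eta_n$ joins $s$ to $t$, the correct answer at $(s^+,t^+)$ is $(1+\eta_1\cdots\eta_n)/2$. Otherwise it is $0$. The part of the error that has degree $n$ in the signs is therefore half the error of the scheme $(\psi_1,2T_{s^+,t^+})$ on the signed chain.

By orthogonality, this scheme has mean squared error at most $4\epsilon$ on average over the signs. The proof of Lemma 5.3 uses only such averages. ∎

### 5.3 Memory and Capacity

**Theorem 5.6 (Optimal Memory at Every Order).** *Let $k\ge2$, $n\ge1$ and $0<\epsilon\le1/4$. Let $D^*$ be the least dimension of a scheme with error $\epsilon$ at load $k$. Then*
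$$D^*=\Theta(k^2/\theta),\qquad \theta=(1+k\epsilon)^{1/\lceil n/2\rceil}-1,$$
*and a masked tensor product attains this order.*

*If $\epsilon$ is fixed, $k\to\infty$ and $n/\log k\to\infty$, then*
$$(1-o(1))\frac{k^2n}{\log k}\le D^*\le(4+o(1))\frac{k^2n}{\log k},$$
*and the de Bruijn mask attains the upper bound. In the same limit, the least dimension of a full tensor product is $(1+o(1))\,k^2n^2/\log^2k$.*

*Proof.* The function $x\mapsto(1+x)^{1/m}-1$ is concave and vanishes at $0$. So Theorem 5.4(1) gives $\lambda\le4\theta$, and hence $D^*\ge k^2/(16\theta)$.

Concavity also gives $(1+\theta/2)^m\le1+k\epsilon/2$. By Lemma 5.1, it suffices to find a mask with $E(1+K)^J\le(1+\theta/2)^m$.

Suppose $\theta\le14$. Take the de Bruijn mask of Theorem 5.2 with $d=\lceil28K/\theta\rceil$. Since $n+1\le3m$ and $(1+y)^3\le1+7y$ on $[0,1]$, inequality (2) gives
$$E(1+K)^J\le(1+\theta/14)^{3m}\le(1+\theta/2)^m.$$
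The dimension is at most $(2K+1)d=O(k^2/\theta)$.

Suppose $\theta>14$, which happens only for short compositions. Take constant masks, with $d_i=K$ for even $i$ and $d_i=\lceil16K/\theta\rceil$ for odd $i$. There are $m$ odd indices and at most $2m$ even ones, so
$$E(1+K)^J=\prod_i(1+K/d_i)\le(4+\theta/4)^m\le(1+\theta/2)^m.$$
Since $\theta\le k$, the dimension is at most $17K^2/\theta$.

Now pass to the limit. Theorem 5.4(1) gives $\log\gamma\le(1+o(1))(\log k)/n\to0$. Thus $\lambda=\gamma^2-\gamma\le(1+o(1))(\log k)/n$, which is the lower bound. For the upper bound, use Theorem 5.2 with
$$d=\left\lceil \frac{2K(n+1)}{\log(1+k\epsilon/2)}\right\rceil .$$

For a full tensor product, Theorem 5.4(3) gives $\sqrt\lambda\le(1+o(1))(\log k)/n$. Conversely, a constant $d\times d$ mask has $E(1+K)^J=(1+K/d)^{n+1}$. So $d=\lceil K(n+1)/\log(1+k\epsilon/2)\rceil$ suffices by Lemma 5.1. ∎

By Theorem 5.4(2), long compositions force a bilinear binding on $\mathbb R^d$ to have $d$ of order at least $kn/\log k$. The de Bruijn mask is therefore optimal, up to constants, in code dimension as well as in memory.

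## 6 Edge Composition: Statistical Error

We now drop the layers and the restrictions on connectivity and weights. In particular, this section covers the powers of a single graph stored once.

### 6.1 Hashed Tensor Product

**Theorem 6.1.** *The hashed tensor product with $D=2kd$ is $(k,r,\delta)$-exact whenever $d\ge12nrk/\delta$.*

*Proof.* For $i<n$, let $U_i$ be the set of domains of edges of $A_{i+1}$, and let $U_n=Q$. Say that a *clash* occurs if $h(v)=h(u)$ for some $i$ and distinct $v\in R_i$, $u\in U_i$. This has probability at most $(n+1)rk/d$. Condition on an $h$ with no clash.

The estimate at $(s,t)\in S\times Q$ is a sum over states $a_0=h(s),a_1,\dots,a_n=h(t)$ and edges $e_i$ of $A_i$ satisfying
$$g(a_{i-1},a_i)=g(h(e_i))\qquad(1\le i\le n).\tag{5}$$
Each summand is the product of the weights of the $e_i$. Call step $i$ *honest* if $(a_{i-1},a_i)=h(e_i)$.

Since there is no clash, induction shows that if the first $i$ steps are honest, then $e_1,\dots,e_i$ is a walk from $s$ and $a_i\in h(R_i)$. The summands in which every step is honest correspond exactly to the walks from $s$ to $t$. It remains to bound the probability that any other summand exists.

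Suppose the first dishonest step of a summand is $i+1$. Put $W_j=h(U_i\cup\dots\cup U_{i+j})$. Let $j\ge1$ be least such that

- $a_{i+j}\in\{a_i,\dots,a_{i+j-1}\}$, or
- one of $a_{i+1},\dots,a_{i+j}$ lies in $W_j$.

Such a $j\le n-i$ exists because $a_n\in h(U_n)$. For given $i$ and $j$, the number of possible lists $(a_i,\dots,a_{i+j})$ is at most
$$r\,d^{j-1}\big(j+j(j+1)k\big)\le rk\,d^{j-1}j(j+2).$$

Fix one list. Its first pair must have the same $g$-value as a different pair, namely a hashed edge of $A_{i+1}$. This has probability at most $k/D$.

By minimality of $j$, the states $a_i,\dots,a_{i+j-1}$ are distinct, and none of $a_{i+1},\dots,a_{i+j-1}$ lies in $W_{j-1}$. So the remaining $j-1$ pairs differ from each other, from the first pair, and from all hashed edges of $A_{i+1},\dots,A_{i+j}$. Given the $g$-values of the first pair and of these hashed edges, each remaining pair satisfies (5) for some edge independently, with probability at most $k/D$. The list therefore occurs with probability at most $(k/D)^j=(2d)^{-j}$.

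The total failure probability is at most
$$\frac{(n+1)rk}d+\frac{nrk}d\sum_{j\ge1}j(j+2)2^{-j}=\frac{(11n+1)rk}{d}\le\delta.\qquad∎$$

### 6.2 Arbitrary Bindings and Codes

For the converse, we show that a linear map which separates many random edges cannot annihilate almost all the others.

**Lemma 6.2.** *Let $\phi$ map a finite set $\Omega$ into $\mathbb R^D$. Let $F$ be a random list of $M$ elements, each uniform on $\Omega$ but not necessarily independent. Let $L$ be a random linear map on $\mathbb R^D$, which may depend on $F$. Let $\nu$ be the fraction of $\omega\in\Omega$ with $L\phi(\omega)\ne0$. Then*
$$P\Big(\operatorname{rank}L\phi(F)\ge\frac M2\ \text{ and }\ \nu\le\frac M{64D}\Big)\le\frac14 .$$

*Proof.* Draw $j=\lfloor16D/M\rfloor$ copies of $F$, independent of each other and of $(F,L)$. Consider the span of the $\phi$-images of all $j+1$ lists, and let $X$ be the dimension lost when $F$ is removed. The corresponding losses of the $j+1$ lists sum to at most $D$. By symmetry, $EX\le D/(j+1)\le M/16$.

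Let $Z$ count the entries $\omega$ of the copies with $L\phi(\omega)\ne0$. Applying $L$ to both spans shows that $X\ge\operatorname{rank}L\phi(F)-Z$. Also $E[Z\mid F,L]=jM\nu\le16D\nu$. On the event in the statement, it follows that $E[X\mid F,L]\ge M/4$. Markov's inequality completes the proof. ∎

**Theorem 6.3.** *Let $k\ge2$, $1\le r\le k$ and $0<\delta\le1/10$. Put $w=\lfloor k/2\rfloor$ and $r'=\min(r,w)$. Every $(k,r,\delta)$-exact scheme has*
$$D\ge\frac{n\,r'w^2}{1024\,\delta}.$$
*If it uses a bilinear binding of codes in $\mathbb R^d$, then also $d\ge nr'w/(1024\,\delta)$.*

*Proof.* Call an instance *clean* if, for every $(s,t)\in S\times Q$ and all edges $e_i$ of $A_i$, the value $T_{s,t}(\psi(e_1),\dots,\psi(e_n))$ is $1$ when the edges form a walk from $s$ to $t$ and $0$ otherwise.

If an instance is not clean, some error is a nonzero polynomial in the edge weights. It is then nonzero for almost all weights. Choosing the weights uniformly from $[0,1]$ and applying Fubini's theorem shows that each instance of width at most $r$ is clean with probability at least $1-\delta$.

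Take disjoint sets $V_0,\dots,V_n$ of size $N$, and draw $z_{i,1},\dots,z_{i,w}$ independently and uniformly from $V_i$. Path $a$ is $z_{0,a},\dots,z_{n,a}$. Let $S=\{z_{0,a}:a\le r'\}$ and $Q=\{z_{n,b}:b\le w\}$. As $N\to\infty$, all vertices sampled for an instance are distinct with probability $1-o(1)$.

Fix $1\le i\le n$. For $a\le r'$ and $b\le w$, define a linear functional $\ell_{ab}$ on $\mathbb R^D$ from $T_{z_{0,a},z_{n,b}}$. Fill its first $i-1$ arguments with the embedded edges of path $a$, and its last $n-i$ arguments with those of path $b$. Let $L=(\ell_{ab})$. Let $F$ list the $M=r'w$ edges $(z_{i-1,a},z_{i,b})$, and let $\nu_i$ be the fraction of $e\in V_{i-1}\times V_i$ with $L\psi(e)\ne0$.

Consider the instance made of the $w$ paths, with $A_i$ replaced by the single edge $(z_{i-1,a},z_{i,b})$. If it is clean and the vertices are distinct, then $L$ sends the embedding of this edge to the basis vector indexed by $(a,b)$. This has probability at least $1-\delta-o(1)$. By Markov's inequality, $\operatorname{rank}L\psi(F)\ge M/2$ with probability at least $1-2\delta-o(1)$.

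Apply Lemma 6.2 conditionally on the scheme. For large $N$, it gives
$$P\Big(\nu_i>\frac M{64D}\Big)\ge\frac34-2\delta-o(1)\ge\frac12 .$$
Consequently, with probability at least $1/3$, this inequality on $\nu_i$ holds for at least $n/4$ indices $i$.

Now form the instance consisting of the $w$ paths together with $w$ independent uniform nuisance edges from $V_{i-1}\times V_i$ in each $A_i$. When its vertices are distinct, it has width $r'$ and at most $k$ edges per graph. In that case it is not clean if some nuisance edge $e$ has $L\psi(e)\neq0$ for the map $L$ of its own step. Given the scheme and the paths, the nuisance edges are independent. Letting $N\to\infty$, we obtain
$$\delta\ge\frac13\left(1-\exp\Big(-\frac{nwM}{256D}\Big)\right).$$
Since $-\log(1-3\delta)\le4\delta$, the first bound follows.

For a bilinear binding with codes $\phi(v)\in\mathbb R^d$, keep only $b=1$ and fix the codomain of the $i$th edge to be $z_{i,1}$. Then $(\ell_{a1})_{a\le r'}$ is a linear map of the code of that edge's domain. Apply Lemma 6.2 in $\mathbb R^d$ with $\Omega=V_{i-1}$, $F=(z_{i-1,a})_{a\le r'}$ and $M=r'$. Take the nuisance edges to be $(u,z_{i,1})$ with $u$ uniform in $V_{i-1}$. Their domains are unreachable when the sampled vertices are distinct, so the width is unchanged. The same argument gives $d\ge nwM/(1024\,\delta)$. ∎

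### 6.3 Memory and Capacity

**Theorem 6.4 (Optimal Memory for Exact Composition).** *Let $n\ge1$, $k\ge2$, $1\le r\le k$ and $0<\delta\le1/10$. The least dimension of a $(k,r,\delta)$-exact scheme is $\Theta(nrk^2/\delta)$, and the hashed tensor product attains this order. The least dimension of a $(k,r,\delta)$-exact full tensor product $\mathbb R^d\otimes\mathbb R^d$ is $\Theta((nrk/\delta)^2)$.*

*Proof.* Both lower bounds follow from Theorem 6.3, since $w\ge k/3$ and $r'\ge r/3$. The first upper bound is Theorem 6.1. For the second, take $g$ to be a bijection, so that $D=d^2$. Every step is then honest and only a clash can cause an error, so $d=\lceil2nrk/\delta\rceil$ suffices. ∎

## 7 Binding Comparison Summary

The table gives the order of the least dimension, with $\epsilon$ and $\delta$ fixed.

| Task | Best scheme | Full tensor product |
|---|---|---|
| Error $\epsilon$ on $k$-chains, $n\gg\log k$ | $k^2n/\log k$ | $k^2n^2/\log^2k$ |
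| Exact vertex query, width one | $k^2n$ | $k^2n^2$ |
| Exact $k\times k$ block, arbitrary graphs | $k^3n$ | $k^4n^2$ |

In the first row, the Hadamard/Rademacher scheme needs dimension at least $k^n$. For compositions of length $n=k$, that row raises the capacity of $D$ coordinates from $D^{1/4}$ to $D^{1/3}$, up to logarithms. The last row gives the same gain for every fixed order, including ordinary edge composition.

The figures of [1] are special cases. For fixed $n$ and $\epsilon$, Lemma 5.1 and parts 2 and 4 of Theorem 5.4 show that the identity mask has capacity $\Theta(d^{1/n})$ and the constant $d\times d$ mask has capacity $\Theta(d^{(n+1)/n})$. These masks keep one entry per row and $d$ entries per row. For long compositions, an optimal mask keeps about $2k$.

## 8 Discussion

The tensor product separates vertices well because its codes are long, and it suppresses runs of mismatched edges because it mixes coordinates. These two tasks need different amounts of memory. Long compositions require longer codes but no more mixing, so most entries of the outer product can be discarded.

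The lower bounds concern multilinear operations, which is the setting of [1]. They do not apply to nonlinear clean-up procedures. The upper bound on error norms uses disjoint layers, and the lower bound for exact answers uses real weights. We have not proved a matching lower bound for approximate answers that are only required to be correct with constant probability. The factor $4$ in Theorem 5.6 also remains open.
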